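# Beyond P-to-E Calibration: An Exponential Separation Between E-Values and P-Values in Cross-Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-conformal prediction attains $1-\alpha$ coverage when its fold-wise p-values are calibrated into e-values and averaged. We show that this cannot improve on the rate of a single data split, whereas e-values built directly from the scores can. With perfect models and folds of size $m$, every p-value merging rule that is valid under arbitrary dependence has excess length at least of order $1/m$. We determine the exact optimum for averages of e-values, which is of order $(1-\alpha)^m/m$. Folds of logarithmic size therefore suffice. We then construct a method that realizes this gain for fitted models. It has $1-\alpha$ coverage for every learner under exchangeability, never refits at test time, and is nearly as short as the oracle interval under a higher-order stability condition. For least squares with dimension proportional to the sample size $n$, its excess length is $O(n^{-1+\varepsilon})$ for any prescribed $\varepsilon>0$. The best rate for p-value merging, over all splits and rules, is $n^{-1/2}$.

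---

Conformal prediction (CP) turns any learning algorithm into a set predictor with finite-sample coverage (Vovk et al., 2005). To avoid retraining for every candidate label, split CP (SCP) withholds $m$ observations from training. A small $m$ gives a noisy threshold, and a large $m$ degrades the model. Cross-conformal prediction (CCP) rotates the withheld set to escape this trade-off, but its standard guarantee is only about $1-2\alpha$ (Vovk, 2015; Barber et al., 2021).

Alami et al. (2026) restore $1-\alpha$ coverage with their ECCP method, which calibrates the fold-wise p-values into e-values, averages them, and randomizes the threshold. They identify the relative efficiency of e-value and p-value CP as an important open question. Their calibrator ensures that e-values lose nothing on one split. We ask what e-values can gain across many splits.

The table gives the best attainable excess of the expected length over the oracle length.

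| Setting | Merging p-values | Averaging e-values |
|---|---|---|
| Perfect models, folds of size $m$ | $\Theta(1/m)$ | $\Theta((1-\alpha)^m/m)$ |
| Least squares, $d\asymp n$ | $\Theta(n^{-1/2})$ | $O(n^{-1+\varepsilon})$ |

In the second setting, one extra observation shortens the oracle interval by order $1/n$. Distribution-free validity thus costs about $\sqrt n$ observations with p-values, and $O(n^\varepsilon)$ with e-values.

We make four contributions.

1. We prove a barrier for all p-value merging rules, including every p-to-e calibrator (Theorem 2.2).
2. We find the exact optimum for e-value averaging with perfect models (Theorem 2.3).
3. We introduce a self-calibrated e-variable for arbitrary learners, and bound its excess length (Theorem 2.4).
4. We prove a polynomial separation in high-dimensional regression (Theorem 4.1).

## 1. Background and notations

Let $Z_i=(X_i,Y_i)$, $i\le n+1$, be exchangeable, with real responses and $Y_{n+1}$ unobserved. Fix $\alpha\in(0,1)$, and let $U\sim\mathrm{Unif}(0,1)$ be independent of the data. We write $|\mathcal C|$ for the Lebesgue measure of a prediction set at $X_{n+1}$.

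For $B\subset[n]$, let $s_{-B}$ be the nonconformity score trained without the observations in $B$. Calibration sets $I_1,\dots,I_K\subset[n]$ of sizes $m_k\ge1$ are fixed in advance, and $s_k:=s_{-I_k}$. We call them *folds* when they partition $[n]$ into sets of equal size $m$.

Positive constants $c,C$ may change from line to line. We write $a\lesssim b$ or $a=\widetilde O(b)$ when $|a|\le C(\log n)^C\,b$.

### 1.1 Cross-conformal prediction with p-values

The $k$-th conformal p-value is
$$P_k(y)=\frac{1+\#\{i\in I_k: s_k(Z_i)\ge s_k(X_{n+1},y)\}}{m_k+1}.$$
Without ties, $P_k(Y_{n+1})$ is uniform on the grid $\{1/(m_k+1),\dots,1\}$.

**Definition 1.1.** A *merging rule* is a function $\varphi$ from the product of these grids to $[0,1]$ whose mean is at most $\alpha$ under every joint law with uniform marginals. Its *p-merging set* is $\{y:\varphi(P_1(y),\dots,P_K(y))<U\}$.

Here $\varphi$ is the probability of excluding $y$, which determines both coverage and expected length. The class contains SCP, Bonferroni intersections, multi-split CP, and ECCP with any calibrator. For i.i.d. data and symmetric learners, it also covers rules that require exchangeable fold-wise p-values. Indeed, shuffling the folds makes such a rule valid under any dependence and leaves its expected length unchanged.

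### 1.2 Cross-conformal prediction with e-values

**Definition 1.2.** A *fold e-variable* has the form $E_k(y)=e_k\big((X_{n+1},y);\{Z_i\}_{i\in I_k}\big)$. The function $e_k\ge0$ may depend on the data outside $I_k$, and satisfies
$$\sum_{j=0}^m e_k\big(z_j;\{z_l\}_{l\ne j}\big)\le m+1\quad\text{for all }z_0,\dots,z_m.$$
With $\bar E=K^{-1}\sum_kE_k$, the *e-averaging set* is $\{y:\bar E(y)<U/\alpha\}$.

Exchangeability gives $\mathbb E\,\bar E(Y_{n+1})\le1$ (Vovk, 2025). A label is excluded with probability $\min\{1,\alpha\bar E(y)\}$, so coverage is at least $1-\alpha$ (Ramdas & Manole, 2023).

## 2. A new e-variable for cross-conformal prediction

All proofs are in Appendix A. We first isolate the cost of calibration by removing the cost of learning.

**Perfect models.** Let the data be i.i.d., with a positive conditional density $p(y\mid x)$ on a label set of finite measure. Suppose that every fit returns the oracle score $s=-p(y\mid x)$, and that $s(Z)$ has a continuous law. Then $v(z):=\mathbb P(s(Z)\ge s(z))$ is uniform at a random observation, and $1/p(y\mid x)=w(v(z))$ almost everywhere for a nonincreasing function $w$.

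We assume that $w$ is continuously differentiable near $\alpha$, with $w'(\alpha)<0$. Truncated Gaussian noise is an example. The oracle set has expected length $\int_\alpha^1w$, and we put
$$\mathrm{Ex}(\mathcal C)=\mathbb E|\mathcal C|-\int_\alpha^1w(t)\,dt .$$

### 2.1 Limitations of p-to-e calibration

Every merging rule is dominated by one that transforms the p-values separately and adds the results. This is a finite version of a known duality (Vovk et al., 2022; Gasparin et al., 2025).

**Proposition 2.1.** For every merging rule there are functions $g_k\ge0$, whose grid means sum to at most $\alpha$, such that $\varphi(p_1,\dots,p_K)\le\min\{1,\sum_kg_k(p_k)\}$. In particular, $\sum_k\max g_k\le n+1$.

A rank among $m$ points locates a score only to within $m^{-1/2}$. Nonnegative functions of the ranks cannot remove this blur, however many are added.

**Theorem 2.2.** With perfect models and all sufficiently large $m$, every p-merging set with folds of size $m$ satisfies $\mathrm{Ex}(\mathcal C)\ge c/m$. The constant depends only on $w$ and $\alpha$. SCP on one fold achieves $O(1/m)$.

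### 2.2 The optimal e-variable for perfect models

The advantage of e-values comes from the identity
$$\mathbb E\,\frac{m+1}{1+N}=\frac{1-(1-t)^{m+1}}{t},\qquad N\sim\mathrm{Bin}(m,t).\tag{1}$$
Suppose each fold shares its mass $m+1$ equally among the points above the oracle threshold. For a label above that threshold, $\alpha E_k$ is noisy and often exceeds one. By (1), however, its mean is exponentially close to one. Averaging over folds removes the noise without blurring the threshold.

Let $b(t)=\min\{t,\ \alpha(1-(1-t)^{m+1})\}$, and let $\mu$ be the measure $-dw$.

**Theorem 2.3.** Assume perfect models and $\alpha(m+1)>1$. Every e-averaging set with folds of size $m$ satisfies
$$\mathrm{Ex}(\mathcal C)\ge \mathrm{Ex}^*_m:=\int_{(0,1)}\big(\min\{t,\alpha\}-b(t)\big)\,\mu(dt).$$
An explicit rule, which uses only the observed scores, attains this bound as $K\to\infty$. Moreover,
$$\mathrm{Ex}^*_m\sim|w'(\alpha)|\,\frac{\alpha(1-\alpha)^{m+2}}{m}\qquad(m\to\infty).$$

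In the many-fold limit, an excess of $1/n$ therefore requires, and is achieved by, folds of size of order $\log n$.

### 2.3 Our self-calibrated e-variable

We now allow fitted models. Put $\Psi(x)=1/(1+e^{-x})$ and $\alpha'=\alpha-2/n$, and assume $\alpha'(m+1)>1$. Given a bandwidth $h>0$ and a threshold $\theta_k$ computed without fold $k$, define
$$\psi_k(z)=\Psi\Big(\frac{s_k(z)-\theta_k}{h}\Big),\qquad \Sigma_k=\sum_{i\in I_k}\psi_k(Z_i),\qquad E_k(y)=\frac{(m+1)\,\psi_k(X_{n+1},y)}{\psi_k(X_{n+1},y)+\Sigma_k}.\tag{2}$$
This is an exact and strictly positive fold e-variable. Alami et al. apply a sigmoid to the rank. Here it is applied to the score, before normalization.

For labels whose scores lie far above the thresholds, $\alpha'\bar E(y)$ levels off at
$$\bar W=\frac1K\sum_kW_k,\qquad W_k=\frac{\alpha'(m+1)}{1+\Sigma_k}.$$
If $\bar W<1$, all remote labels are retained with probability at least $1-\bar W$. If $\bar W>1$, part of the error budget is wasted. Both losses are of first order, and even oracle thresholds leave fluctuations of order $n^{-1/2}$ in $\bar W$. The thresholds must cancel these fluctuations, although $\theta_k$ cannot see fold $k$.

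**Iterated calibration.** Fix $J\ge1$, with $K\ge J+2$. For $x\in\mathbb R^m$, let
$$W(x)=\frac{\alpha'(m+1)}{1+\sum_i\Psi(x_i)}.$$
For $B\subset[K]$, let $s_{[B]}$ be the score trained without the folds in $B$. Start from $q_0\equiv0$ and set $q_{j+1}(B)=q_j(B)+u_j(B)$, where $u_j(B)$ solves
$$\sum_{k\notin B}\left[W\!\left(\Big(\frac{s_{[B\cup\{k\}]}(Z_i)-q_j(B\cup\{k\})-u}{h}\Big)_{i\in I_k}\right)-1\right]=0.\tag{3}$$
Each summand increases strictly in $u$, from $\alpha'-1<0$ to $\alpha'(m+1)-1>0$, so there is exactly one root. Each round thus cross-validates the previous thresholds and corrects them. By induction, $q_j(B)$ uses no data from the folds in $B$. We take $\theta_k=q_J(\{k\})$.

To keep the length finite, train one more score on the first $\lceil n/2\rceil$ observations. Let $\mathcal C_0$ contain the labels whose score is at most the largest score among the other $\lfloor n/2\rfloor$ observations. Our prediction set is
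$$\mathcal C_J=\mathcal C_0\cap\{y:\bar E(y)<U/\alpha'\}.\tag{4}$$
It uses $O(K^{J+1})$ fits, all made before the test point arrives.

**Conditions for efficiency.** Coverage needs none of the following conditions. Let the data be i.i.d., the learner symmetric, and the score the squared residual. Let
$$(2/\alpha)\log n\le m\le C\log n,\qquad n^{-1/2}\le\delta\le n^{-c}.$$
Write $F_k$ for the cdf of $s_k(Z_{n+1})$ given the training data, and $r_k$ for its $(1-\alpha)$-quantile. Let $F$ be a deterministic cdf, possibly depending on $n$, with $(1-\alpha)$-quantile $r^*\in[2c,C]$. Assume that $\mathbb E|\mathcal C_0|^2\lesssim1$, and that the following hold with probability at least $1-n^{-2}$.

**A. Stability of order $J$.** For all disjoint $A,B\subset[n]$ with $1\le|A|\le J$ and $|B|\le(J+1)m$, and all $i\in B$,
$$\Big|\sum_{A'\subset A}(-1)^{|A'|}s_{-(B\cup A')}(Z_i)\Big|\le\delta^{|A|}.$$

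**B. Accuracy of cross-validation.** Every $F_k$, and the empirical cdf of the leave-one-out scores $R_i=s_{-\{i\}}(Z_i)$, is uniformly within $\delta$ of $F$.

**C. Regularity.** On $[r^*-c,r^*+c]$, the cdfs $F$ and $F_k$ have $C$-Lipschitz densities $f$ and $f_k$ with values in $[c,C]$, and $|f_k(r^*)-f(r^*)|\le\delta$.

Condition A involves only out-of-sample scores. It allows an observation to have a large effect on its own fitted value.

**Theorem 2.4.** For every learner, every score, every $h>0$ and all exchangeable data,
$$\mathbb P(Y_{n+1}\in\mathcal C_J)\ge1-\alpha.$$
Under the conditions above, the choice $h=\delta^{J/(J+1)}$ gives, for large $n$,
$$\mathbb E|\mathcal C_J|\le\mathbb E\big[2\sqrt{r_1}\,\big]+\widetilde O\big(\delta^{2J/(J+1)}\big).$$

The first term is the length of the oracle interval around a model trained on all but $O(\log n)$ observations. As $J$ grows, the remainder approaches the square of the stability scale.

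## 3. Related Work

Multi-split CP (Solari & Djordjilović, 2022), the CCP variants of Gasparin & Ramdas (2025), and ECCP (Alami et al., 2026) all merge p-values. Our lower bounds apply to them when they are run at guaranteed level $1-\alpha$ as in Definition 1.1. Das et al. (2026) study the optimal split for SCP.

Jackknife+ (Barber et al., 2021) and its tournament extensions (Bhattacharyya et al., 2026) guarantee $1-2\alpha$. Jackknife-minmax reaches $1-\alpha$ by widening the interval by the range of the leave-one-out predictions. Gasparin (2026) reaches $1-\alpha$ by drawing the nominal level roughly uniformly from $(0,2\alpha)$, a spread that does not shrink with $n$. Ndiaye (2022) and Lee & Zhang (2025) need stability bounds for validity itself.

Cross-conformal e-prediction and its validity are due to Vovk (2025), and Vovk (2026) studies its efficiency experimentally. The ratio form of (2) appears in Vovk (2025) and Balinsky & Balinsky (2024). Bashari et al. (2023) average thresholded conformal e-values to derandomize novelty detection. Koning & van Meer (2025) derive optimal single conformal e-values and recover classical CP under the expected-size criterion. The gain proved here arises from averaging.

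The inequality behind Theorem 2.3 is Border's (1991) feasibility condition for auctions, with the $m+1$ points acting as bidders. Recursion (3) adapts the idea of bootstrap iteration (Beran, 1987; Hall & Martin, 1988).

## 4. Our E-Variable for High-Dimensional Regression

Let $Y=X^\top\beta+\epsilon$, where $X\in\mathbb R^d$ is centered Gaussian with nonsingular covariance and $\epsilon\sim N(0,1)$ is independent of $X$. The data are i.i.d., and $\kappa n\le d\le n/3$ for a fixed $\kappa>0$. The learner is least squares, used as a black box, with the squared residual as score. Put
$$\tau^2=\frac n{n-d},\qquad L^*=2\tau z_{1-\alpha/2},$$
where $z_{1-\alpha/2}$ is the standard normal quantile.

Let $\hat\beta$ be the full-sample fit. Call a method *equivariant* if its probability of excluding $X_{n+1}^\top\hat\beta+t$ depends only on $t$, the covariates and the least-squares residuals. All p-merging sets are equivariant, and so is $\mathcal C_J$.

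**Theorem 4.1.** For large $n$, the following hold with constants depending only on $\alpha$, $\kappa$ and $J$.

1. Every equivariant set with coverage $1-\alpha$ in this model has $\mathbb E|\mathcal C|\ge L^*-C/n$.
2. Every p-merging set has
$$\mathbb E|\mathcal C|\ge L^*+c\,n^{-1/2}.$$
This holds for any number of calibration sets, with any overlaps and any sizes $m_k\le n-d$. SCP with $m=\lceil\sqrt n\rceil$ attains this rate.
3. With $m=\lceil(2/\alpha)\log n\rceil$ and $h=(n^{-1/2}\log^3n)^{J/(J+1)}$,
$$\mathbb E|\mathcal C_J|\le L^*+\widetilde O\big(n^{-J/(J+1)}\big).$$

If $m$ does not divide $n$ in part 3, we discard the remainder, which changes $L^*$ by $O(m/n)$.

Already $J=2$ beats every p-merging set for large $n$. For large $J$, the distribution-free set (4) comes within $n^{-1+\varepsilon}$ of the best equivariant method that knows the Gaussian model and its noise level.

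## 5. Conclusion

Averaging e-values can give shorter prediction sets than any merging of the usual conformal p-values, at the same fixed coverage level. The gain is exponential in the fold size with perfect models, and polynomial in the sample size for high-dimensional least squares. It is lost once the scores have been reduced to ranks.

The lower bounds concern p-values of the given score and rules valid under arbitrary dependence. They do not cover redesigned scores or arguments that exploit additional structure between folds. Our results are theoretical: $\mathcal C_J$ is randomized, uses many fits, and carries logarithmic factors that we have not optimized. Whether the same rate is possible with $O(K)$ fits is not addressed here.

## Impact Statement

This work concerns the theory of uncertainty quantification. Its guarantees are marginal over the data and the randomization, and do not imply coverage for a particular individual.

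## Appendix A. Proofs of results

### A.1 Proof of Proposition 2.1, and two lemmas

Maximizing $\mathbb E\varphi$ over joint laws with uniform marginals is a finite linear program with value at most $\alpha$. Its dual gives real functions $g_k$ with $\varphi\le\sum_kg_k$, whose grid means sum to at most $\alpha$. Since $\varphi\ge0$, we have $\sum_k\min g_k\ge0$. Adding constants that sum to zero therefore makes every $g_k$ nonnegative. Each maximum is then at most $m_k+1$ times the corresponding mean. ∎

**Lemma A.1.** Let $a,a'>0$, $g\ge0$, $\pi\le\min\{1,g\}$ and $\pi^*\in\{0,1\}$. Put $Q=a(\pi^*-\pi)+a'(g-\pi^*)$. Then $Q\ge-|a-a'|$. If $(a-a')(2\pi^*-1)\ge0$, then
$$Q\ge\min\{a',|a-a'|\}\,|g-\pi^*|.$$

*Proof.* We have $Q\ge(a-a')(\pi^*-\min\{1,g\})+a'(g-1)_+$, and $|g-\pi^*|=|\pi^*-\min\{1,g\}|+(g-1)_+$. ∎

**Lemma A.2.** Let $S_2=S_1+x$ and $S_3=S_1+2x$ be translates of an interval $S_1$. On their convex hull, let $\nu$ be a nonnegative mixture of positive densities $p$ with $(\log p)''\ge-M$. Then
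$$\nu(S_2)^2\le e^{Mx^2}\nu(S_1)\nu(S_3).$$

*Proof.* Each component satisfies $p(t+x)^2\le e^{Mx^2}p(t)p(t+2x)$. Take square roots, integrate over $t\in S_1$ and over the mixture, and apply Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 2.2

Let $\pi(t)$ be the probability of excluding $Y_{n+1}$ given $v(Z_{n+1})=t$, and let $\pi^*(t)=\mathbf 1\{t\le\alpha\}$. Since $1/p=w(v)$,
$$\mathrm{Ex}(\mathcal C)=\int_0^1w\,(\pi^*-\pi).\tag{5}$$
Put $g(t)=\mathbb E[\sum_kg_k(P_k(Y_{n+1}))\mid v(Z_{n+1})=t]$. Then $\pi\le\min\{1,g\}$ and $\int g\le\alpha$. Apply Lemma A.1 with $a=w(t)$ and $a'=w(\alpha)$. We get $Q\ge0$ and $\mathrm{Ex}(\mathcal C)\ge\int Q$.

Take $\Delta=m^{-1/2}$, $S_1=[\alpha+\Delta,\alpha+2\Delta]$ and $x=-3\Delta$. On all three intervals $|w-w(\alpha)|\ge c\Delta$. With $\eta=\mathrm{Ex}(\mathcal C)/\Delta^2$, it follows that
$$\int_{S_1}g\le C\eta\Delta,\qquad\int_{S_2}g\ge(1-C\eta)\Delta,\qquad\int_{S_3}g\le(1+C\eta)\Delta .$$

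Given $v(Z_{n+1})=t$, the count defining $P_k$ is $\mathrm{Bin}(m,t)$. Hence $g$ is a nonnegative combination of the functions $t^j(1-t)^{m-j}$, whose logarithms have second derivative at least $-Cm$ near $\alpha$. Lemma A.2 gives $(1-C\eta)_+^2\le C\eta(1+C\eta)$, so $\eta\ge c$.

For SCP, the expected length is $\mathbb E\int_V^1w$, where $V$ is the $\lfloor\alpha(m+1)\rfloor$-th smallest of $m$ uniform variables. Its mean is $\alpha+O(1/m)$ and its variance is $O(1/m)$. The function $t\mapsto\int_t^1w$ is bounded and twice continuously differentiable near $\alpha$, so Taylor's theorem gives excess $O(1/m)$. ∎

### A.3 Proof of Theorem 2.3

**Lower bound.** Among the $m+1$ points formed by a fold and the test point, those with $v\le t$ receive total mass at most $m+1$. They receive nothing if there are no such points. By exchangeability,
$$\mathbb E\big[E_k(Y_{n+1})\mathbf 1\{v(Z_{n+1})\le t\}\big]\le1-(1-t)^{m+1}.$$
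Together with $\pi\le1$, this gives $\int_0^t\pi\le b(t)$. Let $H(t)=\min\{t,\alpha\}-\int_0^t\pi$. By (5) and Fubini,
$$\mathrm{Ex}(\mathcal C)=w(1-)H(1)+\int H\,d\mu\ge\mathrm{Ex}_m^*,$$
with equality if $\pi=b'$.

**Attainment.** By strict concavity and $\alpha(m+1)>1$, the equation $a=\alpha(1-(1-a)^{m+1})$ has a unique root $a\in(0,\alpha)$. For fold $k$, take as threshold the empirical $(1-a)$-quantile of the scores in the other folds. Share the mass $m+1$ equally among the points above this threshold. If there are none, give it to the point with the largest score.

On the $v$ scale, the thresholds converge to $a$ almost surely, uniformly in $k$. Fix $v(Z_{n+1})=t$.

- If $t<a$, then eventually $E_k=(m+1)/(1+N_k)$, where $N_k$ counts the calibration points above the threshold. Bound $N_k$ by its values at fixed thresholds on either side of $a$. The law of large numbers and (1) give $\alpha\bar E\to1$.
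- If $t>a$, then eventually $E_k=(m+1)\mathbf 1\{t<\min_{i\in I_k}v(Z_i)\}$. Thus $\alpha\bar E\to\alpha(m+1)(1-t)^m$, which is at most one by concavity.

Hence $\pi\to b'$ almost everywhere, and dominated convergence applies in (5).

**Asymptotics.** The integral over $(\alpha,1)$ equals
$$\alpha\int_{(\alpha,1)}(1-t)^{m+1}\mu(dt)\sim|w'(\alpha)|\,\alpha(1-\alpha)^{m+2}/m.$$
The root $a$ increases with $m$, so $\alpha-a=\alpha(1-a)^{m+1}$ decays exponentially. Substituting this back gives $\alpha-a=O((1-\alpha)^m)$. The integrand vanishes below $a$ and is at most $\alpha-a$ on $[a,\alpha]$. The rest of the integral is therefore $O((1-\alpha)^{2m})$. ∎

### A.4 Proof of Theorem 2.4

The set $\mathcal C_0$ errs with probability at most $1/(\lfloor n/2\rfloor+1)\le2/n$. The second set in (4) errs with probability at most $\alpha'$ by Section 1.2. This proves coverage.

For efficiency, put $\rho=\delta/h=\delta^{1/(J+1)}$. Both $\rho$ and $h$ decay polynomially in $n$, and
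$$\rho^Jh=h^2\ge1/n.$$

#### Step 1. Locating the first threshold

Work on the event where A–C hold. For $i\in I_k$ write $\tilde R_i=s_k(Z_i)$. Condition A gives $|\tilde R_i-R_i|\le m\delta\le h$ for large $n$.

By B and integration by parts,
$$\frac1n\sum_i\Psi'\Big(\frac{R_i-q}h\Big)=\int\Psi'\Big(\frac{r-q}h\Big)dF(r)+O(\delta).$$
By C, this is of order $h$ when $|q-r^*|\le c/2$. Since $\Psi'(x')\le e^{|x-x'|}\Psi'(x)$, for all such $q$ we have
$$cnh\le\sum_i\Psi'\Big(\frac{\tilde R_i-q}h\Big)\le Cnh.\tag{6}$$
Let $\bar W_0(q)$ be the value of $\bar W$ when all thresholds equal $q$. By (6), $\bar W_0'(q)\gtrsim1$ on this range.

Next, $|\Psi((\tilde R_i-r^*)/h)-\mathbf 1\{R_i>r^*\}|\le e^{1-|R_i-r^*|/h}$. As $e^{-|x|}\le4\Psi'(x)$, these errors sum to $O(nh)$.

The vector $(\mathbf 1\{R_i>r^*\})_i$ is unconditionally exchangeable. Draw an independent $\mathrm{Bin}(n,\alpha)$ total, and flip as few uniformly chosen coordinates as needed to reach it. The result is an i.i.d. Bernoulli$(\alpha)$ vector. By B and Hoeffding's inequality, only $\widetilde O(n\delta)$ coordinates are flipped, except with probability $O(n^{-2})$.

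Apply (1) and Hoeffding's inequality to the independent fold counts of this vector. Since $W_k$ is $(m+1)$-Lipschitz in $\Sigma_k$, we obtain $\bar W_0(r^*)=1+\widetilde O(h)$. Thus, on an event $\mathcal G$ of probability $1-O(n^{-2})$, conditions A–C hold and
$$u_0(\emptyset)=r^*+\widetilde O(h).\tag{7}$$

#### Step 2. Each iteration gains a factor $\rho$

**Lemma A.3.** On $\mathcal G$, we have $\bar W=1+\widetilde O(h^2)$ and $\theta_k=r^*+\widetilde O(h)$ for all $k$.

*Proof.* The argument is deterministic. Within it, scores and shifts are measured in units of $h$, and scalars are added to vectors coordinatewise.

*Interpolation.* Identify $B\subset[K]$ with its indicator in $[0,1]^K$. Let $V_k^0(\omega)$ be the multilinear interpolation of $B\mapsto(s_{[B\cup\{k\}]}(Z_i))_{i\in I_k}$. Let $\omega^k$ denote $\omega$ with coordinate $k$ set to one. Define recursively
$$\Gamma_j(\omega,u)=\sum_k(1-\omega_k)\big[W(V_k^j(\omega)-u)-1\big],\qquad\Gamma_j(\omega,u_j(\omega))=0,$$
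$$V_k^{j+1}(\omega)=V_k^j(\omega)-u_j(\omega^k).$$
At vertices this is (3). Note that $V_k^j$ does not depend on $\omega_k$.

Write $\partial_A$ for the mixed derivative in the distinct coordinates $A\subset[K]$. At stage $j$ we consider only pairs with $|\mathrm{supp}(\omega)\cup A|\le J-j$. On these faces, $u_j$ is smooth by the implicit function theorem. A mixed difference in $|A|$ folds telescopes into $m^{|A|}$ mixed differences in single observations. Condition A therefore gives
$$\|\partial_AV_k^0\|_\infty\lesssim\rho^{|A|}\quad(A\ne\emptyset).\tag{8}$$

*Bounds on $W$.* Put $x_k=V_k^0(0)-u_0(0)$, $T_k=\sum_i\Psi'(x_{k,i})$ and $T=\sum_kT_k$. By (6) and (7), $T\asymp nh$, so $\rho T\asymp n\delta\ge1$. Since $T_k\le m$,
$$T_k+1\lesssim\rho T.\tag{9}$$
Let $G=-\sum_i\partial_iW>0$. Every derivative of $\Psi$ of fixed positive order is bounded by a multiple of $\Psi'$. Consequently, at any point within sup-distance one of $x_k$,
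$$G\gtrsim T_k,\qquad\text{and all derivatives of $W$ of orders $1,\dots,J+1$ are }\widetilde O(T_k).\tag{10}$$
Also $\sum_k(1-\omega_k)T_k\ge T-Jm\ge T/2$.

*The induction.* We prove that $|u_0(\omega)-u_0(0)|\lesssim\rho$ and
$$|\partial_Au_j(\omega)|\lesssim\rho^{j+|A|}\qquad\text{whenever }j+|A|\ge1.\tag{11}$$
Assume these claims for all stages before $j$. Then (8) also holds for $V_k^j$.

(i) *Size of $u_j$.* For $j=0$, (8)–(10) give $|\Gamma_0(\omega,u_0(0))|\lesssim\rho T$. They also give $\partial_u\Gamma_0\gtrsim T$ when $|u-u_0(0)|\le1/2$. Hence $|u_0(\omega)-u_0(0)|\lesssim\rho$.

For $j\ge1$, put
$$\tilde V_k=V_k^{j-1}-u_{j-1},\qquad D_k(\omega)=u_{j-1}(\omega)-u_{j-1}(\omega^k),$$
so that $V_k^j=\tilde V_k+D_k$. Subtracting the equations for $u_j$ and $u_{j-1}$ yields
$$u_j=\frac{\sum_k\gamma_kD_k}{\sum_k\gamma_k},\qquad\gamma_k=(1-\omega_k)\int_0^1G\big(\tilde V_k+t(D_k-u_j)\big)\,dt\ge0.\tag{12}$$
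Now $D_k$ is an integral of $-\partial_ku_{j-1}$ along coordinate $k$, and $\partial_AD_k=\partial_Au_{j-1}$ if $k\in A$. By induction,
$$|\partial_AD_k|\lesssim\rho^{\,j+|A|-\mathbf 1\{k\in A\}}.\tag{13}$$
In particular $|u_j|\le\max_k|D_k|\lesssim\rho^j$.

In both cases, all arguments of $W$ and $G$ at this stage lie within $\widetilde O(\rho)=o(1)$ of $x_k$. So (10) applies to them.

(ii) *A first derivative bound.* At $u=u_j(\omega)$ we have
$$|\partial_A\partial_u^l\Gamma_j|\lesssim\rho^{|A|}T\qquad(1\le|A|+l\le J).$$
Indeed, by the chain rule a summand with $k\notin A$ is $\widetilde O(\rho^{|A|}T_k)$. For $k\in A$, the derivative $\partial_k$ acts only on $1-\omega_k$. That summand is $\widetilde O(\rho^{|A|-1}(T_k+1))$, and (9) applies.

Now apply $\partial_A$ to $\Gamma_j(\omega,u_j(\omega))=0$. One term is $\partial_u\Gamma_j\cdot\partial_Au_j$. Every other term has the form
$$(\partial_{A_0}\partial_u^l\Gamma_j)\prod_{i=1}^l\partial_{A_i}u_j,$$
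where $A=A_0\sqcup\dots\sqcup A_l$, and $A_1,\dots,A_l$ are nonempty proper subsets of $A$. Since $\partial_u\Gamma_j\gtrsim T$, induction on $|A|$ gives $|\partial_Au_j|\lesssim\rho^{|A|}$ for $A\neq\emptyset$. This completes stage $j=0$.

(iii) *The gain for $j\ge1$.* By (ii), (10) and (13),
$$|\partial_A\gamma_k|\lesssim\rho^{|A|-\mathbf 1\{k\in A\}}T_k.$$
In the product rule for $\partial_A(\gamma_kD_k)$, the derivative $\partial_k$ falls on at most one factor. Hence
$$|\partial_A(\gamma_kD_k)|\lesssim\rho^{\,j+|A|-\mathbf 1\{k\in A\}}T_k.$$
Sum over $k$, using (9) for the at most $J$ indices in $A$:
$$\Big|\partial_A\sum_k\gamma_k\Big|\lesssim\rho^{|A|}T,\qquad\Big|\partial_A\sum_k\gamma_kD_k\Big|\lesssim\rho^{j+|A|}T.$$
Since $\sum_k\gamma_k\gtrsim T$, the quotient rule in (12) proves (11).

*Conclusion.* We have $\bar W-1=\Gamma_J(0,0)/K$ and $\Gamma_J(0,u_J(0))=0$. Therefore
$$|\bar W-1|\lesssim\rho^JT/K\lesssim\rho^Jh=h^2.$$
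In the original units, the induction also gives $\theta_k=\sum_{j<J}u_j(\{k\})=u_0(\emptyset)+\widetilde O(\delta)$. Combine this with (7). ∎

#### Step 3. Expected length

Let $\ell(r)=2\sqrt{r_+}$, the length of $\{y:s_k(X_{n+1},y)\le r\}$. With an independent standard logistic variable $\Lambda$, put
$$\Theta_k=\theta_k-h\log(1+1/\Sigma_k)+h\Lambda.$$
Rearranging (2) gives
$$\alpha'E_k(y)=W_k\,\mathbb P_\Lambda\big(\Theta_k<s_k(X_{n+1},y)\big).\tag{14}$$
In particular $\alpha'\bar E\le\bar W$, so $(1-\alpha'\bar E)_+\le(\bar W-\alpha'\bar E)+|\bar W-1|$. Integrate this over $\mathcal C_0$ on $\mathcal G$, and use Cauchy–Schwarz for $|\mathcal C_0|$ on $\mathcal G^c$. Lemma A.3 gives
$$\mathbb E|\mathcal C_J|\le\frac1K\sum_k\mathbb E[W_k\ell(\Theta_k);\mathcal G]+\widetilde O(h^2).\tag{15}$$

Let $\mathcal G_k\supset\mathcal G$ be the event that $F_k$ satisfies B and C and that $\theta_k$ satisfies the bound of Lemma A.3. It depends only on data outside fold $k$, and on it $r_k=r^*+O(\delta)$.

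Put $\lambda=\ell'(r^*)/f(r^*)$. Near $r^*$, the function $\ell+\lambda(1-F_k)$ has derivative $O(\delta+|r-r^*|)$. It is bounded to the left of $r^*$ and grows like $\sqrt r$ to the right. So on $\mathcal G_k$, for every real $r$,
$$\ell(r)+\lambda(1-F_k(r))\le\ell(r_k)+\lambda\alpha+C\big(\delta^2+(r_+-r^*)^2\big).\tag{16}$$

Always $\Theta_k\le\theta_k+h\Lambda$. If some score in fold $k$ exceeds $\theta_k$, then $\Sigma_k\ge1/2$ and the gap in this inequality is at most $h\log3$. On $\mathcal G_k$, the conditional probability that no score does so is at most $(1-\alpha/2)^m\le1/n$. It follows that
$$\mathbb E\big[((\Theta_k)_+-r^*)^2;\mathcal G_k\big]\lesssim h^2.$$

Because $E_k$ is exact, (14) gives $\mathbb E[W_k(1-F_k(\Theta_k))]=\alpha'$. Multiply (16) at $r=\Theta_k$ by $W_k\le m+1$, and substitute in (15). The terms containing $\lambda$ total $\lambda(\alpha\,\mathbb E[\bar W;\mathcal G]-\alpha')+\widetilde O(n^{-2})=\widetilde O(h^2)$. Hence
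$$\mathbb E|\mathcal C_J|\le\ell(r^*)+\frac1K\sum_k\mathbb E[W_k\xi_k]+\widetilde O(h^2),\qquad\xi_k=(\ell(r_k)-\ell(r^*))\mathbf 1_{\mathcal G_k}.$$

Here $\xi_k=O(\delta)$ depends only on data outside fold $k$. Condition on those data, on $\mathcal G_k$. Each $\psi_k(Z_i)$, $i\in I_k$, is then within $\widetilde O(h)$ in $L^1$ of $\mathbf 1\{s_k(Z_i)>r_k\}$, and these indicators are i.i.d. Bernoulli$(\alpha)$. By (1), the conditional mean of $W_k$ is $1+\widetilde O(h)$. Thus $\mathbb E[W_k\xi_k]=\mathbb E\xi_k+\widetilde O(h\delta)$. Finally, $\ell(r^*)+\mathbb E\xi_k\le\mathbb E\ell(r_1)+O(n^{-2})$. ∎

### A.5 Proof of Theorem 4.1

Least-squares predictions are invariant under invertible linear maps of the covariates, so assume identity covariance. Let $\mathbf X$ be the training design, $x=X_{n+1}$, and
$$M=I-\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top,\qquad e=M\boldsymbol\epsilon,\qquad r=Y_{n+1}-x^\top\hat\beta .$$
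Given $(\mathbf X,x,e)$, the residual $r$ has the centered normal density $p_\sigma$ with variance
$$\sigma^2=1+x^\top(\mathbf X^\top\mathbf X)^{-1}x\ \sim\ 1+\chi^2_d/\chi^2_{n-d+1},$$
where the two chi-squared variables are independent. Consequently,
$$\mathbb E\sigma^2=\tau^2+O(1/n),\qquad\mathbb E(\sigma^2-\tau^2)^2=O(1/n).\tag{17}$$

#### Part 1

Let $\pi(t)$ be the probability of excluding $x^\top\hat\beta+t$, a function of $(\mathbf X,x,e,t)$. Let $g\ge\pi$ be any function of the same variables with $\mathbb Eg(r)\le\alpha$. For this part, take $g=\pi$. Put
$$t^*=L^*/2,\qquad\pi^*(t)=\mathbf 1\{|t|>t^*\},\qquad\lambda=1/p_\tau(t^*).$$
Let $Q$ be as in Lemma A.1, with $a=1$ and $a'=\lambda p_\sigma(t)$. By (17) and Taylor's theorem, $\mathbb P(|r|>t^*)=\alpha+O(1/n)$. Therefore
$$\mathbb E\int Q\,dt\le\mathbb E|\mathcal C|-L^*+C/n.$$

By Lemma A.1, $Q$ can be negative only where $\lambda p_\sigma-1$ and $\lambda p_\tau-1$ differ in sign. There $Q\ge-\lambda|p_\sigma-p_\tau|$. For small $|\sigma-\tau|$, this region has length $O(|\sigma-\tau|)$. In all cases $\int Q_-\le2\lambda$. Hence $\int Q_-\le C(\sigma-\tau)^2$, and (17) gives
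$$0\le\mathbb E\int Q_+\,dt\le\mathbb E|\mathcal C|-L^*+C/n.\tag{18}$$

#### Part 2

Now take $g(t)=\sum_kg_k(P_k(x^\top\hat\beta+t))\le n+1$ from Proposition 2.1. Define
$$\Delta=n^{-1/4},\qquad\nu(S)=\mathbb E[g(r);|r|\in S],$$
$$S_1=[t^*-2\Delta,t^*-\Delta],\qquad S_2=S_1+3\Delta,\qquad S_3=S_1+6\Delta.$$

Suppose the right side of (18) is $o(\Delta^2)$ along some sequence of methods. For a small constant $c$, the event $|\sigma-\tau|\le c\Delta$ fails with probability at most $Ce^{-c'\sqrt n}$. On this event, Lemma A.1 gives $Q\ge c''\Delta|g-\pi^*|$ whenever $|t|\in S_1\cup S_2\cup S_3$. Since $\mathbb P(|r|\in S_l)\asymp\Delta$, we deduce
$$\nu(S_1)=o(\Delta),\qquad\nu(S_2)\asymp\Delta,\qquad\nu(S_3)\asymp\Delta.\tag{19}$$

We will prove the following claim for each $k$.

*Claim.* There is a σ-field that determines $P_k(Y_{n+1})$, given which the density of $|r|$ on $[t^*/2,2t^*]$ is a sum of densities with $(\log p)''\ge-C\sqrt n$. The exception is an event in this σ-field that contributes at most $Ce^{-c\sqrt n}$ to $\mathbb P(|r|\in[t^*/2,2t^*])$.

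Since $\sum_k\max g_k\le n+1$, the exceptional events together contribute $o(\Delta)$ to $\nu$ on this interval, whatever $K$ is. Lemma A.2 applies to the rest of $\nu$, with a bounded exponential factor. This contradicts (19).

To prove the claim, write $m=m_k$. Let $\hat\beta_k$ be the fit without $I_k$, and let $\mathbf X_k$ hold the rows in $I_k$. Let $\mathbf r_k$ and $r_0$ be the calibration and test residuals of $\hat\beta_k$. The normal equations give
$$r=r_0-x^\top\zeta,\qquad\zeta:=\hat\beta-\hat\beta_k=(\mathbf X^\top\mathbf X)^{-1}\mathbf X_k^\top\mathbf r_k.\tag{20}$$

**Case $m\le\sqrt n$.** Given $(\mathbf X,x)$, the vector $(\mathbf r_k,r_0)$ is a nondegenerate centered Gaussian. It is therefore a $\chi_{m+1}$ variable $\varrho$ times an independent random vector $\mathbf u$. Condition on $(\mathbf X,x,\mathbf u)$. This determines the p-value, because ranks are scale invariant. By (20), $|r|=a\varrho$ for a fixed $a\ge0$.

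The density of $|r|$ is proportional to $t^me^{-t^2/(2a^2)}$, and its logarithm has second derivative $-m/t^2-a^{-2}$. This proves the required bound when $a^{-2}\le C_1\sqrt n$. Otherwise, $|r|\ge t^*/2$ forces $\varrho^2\ge C_1\sqrt n\,(t^*)^2/4$. For large $C_1$, this has probability at most $e^{-\sqrt n}$.

**Case $m>\sqrt n$.** Let $\Pi$ project onto the orthogonal complement of $\beta-\hat\beta_k$. Condition on the training data, the test noise and $(I-\Pi)x$. This determines $r_0$, and hence the p-value. By (20), $r$ is then normal with variance $\|\Pi\zeta\|^2$, and the density of $|r|$ is a sum of two normal densities. It suffices to show that $\|\Pi\zeta\|^2\ge cm/n$, except with probability $Ce^{-cm}$.

Given $\mathbf X$ and the noise outside $I_k$, we can write $\Pi\zeta=H\boldsymbol\epsilon_{I_k}+\text{const}$, where $H=\Pi(\mathbf X^\top\mathbf X)^{-1}\mathbf X_k^\top$. Except with probability $Ce^{-cn}$, the eigenvalues of $\mathbf X^\top\mathbf X$ lie in $[cn,Cn]$ and $\|\mathbf X_k\|_F^2\ge md/2$. Since $\Pi$ removes one direction,
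$$\|H\|_{\rm op}^2\le C/n,\qquad\|H\|_F^2\ge cmd/n^2-C/n\ge cm/n.$$
The norm $\|\Pi\zeta\|$ is an $\|H\|_{\rm op}$-Lipschitz function of a standard Gaussian vector, with second moment at least $\|H\|_F^2$. By Gaussian concentration, it exceeds $\|H\|_F/2$ except with probability $Ce^{-cm}$. This proves the claim and the lower bound.

**The rate of SCP.** Given its training data, model $k$ has $N(0,\tau_k^2)$ residuals, where $\tau_k^2\sim1+\chi_d^2/\chi^2_{n-m-d+1}$. For $m\le n/2$, Jensen's inequality gives
$$\mathbb E\tau_k\le\Big(1+\frac d{n-m-d-1}\Big)^{1/2}=\tau+O(m/n).\tag{21}$$
The expected SCP length is $2\mathbb E\tau_k$ times the mean of the $\lceil(1-\alpha)(m+1)\rceil$-th order statistic of $m$ half-normal variables. By the standard expansion for central order statistics, this mean is $z_{1-\alpha/2}+O(1/m)$. The excess is therefore $O(m/n+1/m)$.

#### Part 3

We verify the conditions of Theorem 2.4 with $\delta=n^{-1/2}\log^3n$ and $F$ the cdf of $\tau^2\chi_1^2$. Put $\delta_0=\sqrt{(\log n)/n}$. All bounds below hold simultaneously with probability $1-O(n^{-3})$.

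For a fixed unit vector $a$, we have $a^\top Ma\sim\mathrm{Beta}((n-d)/2,d/2)$. Concentration, polarization and a union bound give
$$\max_{i,j}\big|M_{ij}-\tau^{-2}\mathbf 1\{i=j\}\big|\le C\delta_0.$$
Given $\mathbf X$, each $e_i$ is normal with variance at most one, so $\max_i|e_i|\le C\sqrt{\log n}$.

**Condition A.** The residuals on $B$ of the fit without $B$ are $M_{BB}^{-1}e_B$. Put $\tilde e_i=e_i/M_{ii}$, $N_{ii}=0$, and $N_{ij}=-M_{ij}/M_{ii}$ for $i\ne j$. For $|B|=O(\log n)$, the Neumann series converges absolutely and gives the residual at $i\in B$ as a sum over walks:
$$\sum_{l\ge0}\ \sum_{i_1,\dots,i_l\in B}N_{ii_1}N_{i_1i_2}\cdots N_{i_{l-1}i_l}\,\tilde e_{i_l},$$
where the term $l=0$ is $\tilde e_i$.

The squared residual is a sum over pairs of walks. In the alternating sum of condition A, a pair cancels unless its two walks together visit every element of $A$. Such a pair has total length at least $|A|$. For large $n$, the alternating sum is thus at most
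$$C\log n\sum_{l\ge|A|}(l+1)(C\delta_0\log n)^l\le\delta^{|A|}.$$

**Conditions B and C.** The vector $e$ is spherically symmetric, with $\|e\|^2\sim\chi^2_{n-d}$. On an extended probability space, $e=(\|e\|/\|\mathbf g\|)\mathbf g$ for some $\mathbf g\sim N(0,I_n)$. Hence, uniformly in $i$,
$$R_i=(e_i/M_{ii})^2=\tau^2\mathbf g_i^2\,(1+O(\delta_0)).$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical cdf of the $R_i$ is within $O(\delta_0)$ of $F$. Each $F_k$ is the cdf of $\tau_k^2\chi_1^2$, and $\max_k|\tau_k-\tau|=O(\delta_0)$. This gives B and C.

Finally, $|\mathcal C_0|$ is twice the maximum of $\lfloor n/2\rfloor$ conditionally half-normal variables whose common variance parameter has bounded mean. So $\mathbb E|\mathcal C_0|^2=O(\log n)$. By (21),
$$\mathbb E[2\sqrt{r_1}]=2z_{1-\alpha/2}\,\mathbb E\tau_1\le L^*+O(m/n).$$
Theorem 2.4 completes the proof. ∎
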